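# The cost of fixed allocation ratios in platform trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a platform trial, the simple comparison of an arm with its concurrent controls is unbiased under all time trends exactly when the ratio of that arm to control stays constant. Optimal period-adjusted designs for two experimental arms are known to change these ratios. We determine how much such changes can gain with any number of arms. We assume given entry and exit times, non-adaptive designs with real-valued sample sizes, a common variance and additive period effects. The criterion is the largest variance of the effect estimators.

Suppose that at most $k$ experimental arms are open at once. In the worst case over entry and exit times, the best fixed-ratio design needs $(2+o(1))\log k/\log\log k$ times the optimal sample size when only concurrent controls are used. The constant 2 becomes 1 when each arm is analysed at its exit using non-concurrent controls as well. With concurrent controls, allowing one change of ratio per arm leaves the order of growth unchanged. Allowing two changes keeps the loss below 3 for every $k$. If the arms may have arbitrary unequal precision targets, the worst-case loss from fixed ratios is exactly $(1+\sqrt k)^2/4$. In an example with 14 arms and equal targets, fixed ratios require at least 40% more patients.

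## 1 Introduction

A platform trial evaluates experimental treatments against a shared control while treatments enter and leave. At each entry or exit, the investigators must decide whether the continuing arms keep their randomisation ratios to control. If they do, a time trend affects each arm and its concurrent controls alike, and a difference of means is unbiased. If they do not, the analysis has to account for the periods with different ratios [1]. Models with period effects also make it possible to use controls recruited before an arm entered [2, 3].

Bofill Roig, Glimm, Mielke and Posch [4] minimised the largest variance of the period-adjusted estimators in trials with two experimental arms. They found that changing the ratios is optimal when the arms are staggered, even though it makes adjustment necessary. They left trials with more arms open. Their finding raises the question whether changing the ratios is only ever a modest refinement, or whether it can beat every fixed-ratio design by a large factor.

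In this paper, we show that the factor is unbounded and determine its growth, including the leading constant, for both analyses of [4]. Let $k$ bound the number of simultaneously open experimental arms, and put
$$\ell_k=\frac{\log k}{\log\log k}.$$
The total number of arms is unrestricted. Table 1 summarises the results under the model of Section 2.

**Table 1.** Worst-case ratio of the sample size of the best restricted design to that of the best unrestricted design.

| Restriction | Concurrent controls | With non-concurrent controls |
|---|---|---|
| Fixed ratios | $(2+o(1))\ell_k$ | $(1+o(1))\ell_k$ |
| Fixed ratios, arms leave in order of entry | $(1+o(1))\ell_k$ | $(1+o(1))\ell_k$ |
| At most one change per arm | $\Theta(\ell_k)$ | not determined |
| At most two changes per arm | $\le(3+2\sqrt2)/2$ | $\le(3+2\sqrt2)/2$ |
| Fixed ratios, arbitrary precision targets | $(1+\sqrt k)^2/4$ | $(1+\sqrt k)^2/4$ |

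Allocation to a shared control has been studied under several criteria. Dunnett [5] gave the square-root rule for arms that run simultaneously. Bennett and Mander [6], Ren et al. [7] and Pan et al. [8] optimised allocations when arms are added to an ongoing trial. Freitag et al. [9] compared allocation rules by simulation. Qian et al. [10] and Bofill Roig et al. [11] examined how changing ratios affect estimands and estimators. We know of no earlier result on the worst-case loss of the best fixed-ratio design.

Several of our tools come from elsewhere. Fixed ratios resemble the average-rate rule of Yao, Demers and Shenker [12] in scheduling, where nested intervals are the standard hard instances. Bounding a sum of interval averages by maximal functions is a standard argument for sparse operators [13], and we use the sharp maximal inequality of Grafakos and Montgomery-Smith [14]. The estimator in Section 4 is an indirect comparison of the kind used in [3, 15].

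Section 2 defines the designs and the criterion. Section 3 treats concurrent controls, Section 4 non-concurrent controls, and Section 5 unequal precision targets. Section 6 gives an example and Section 7 a discussion. One matrix estimate is proved in the Supplementary Material at the end.

## 2 Designs and efficiency criterion

We measure time $t$ by the number of patients recruited and, as in [4], treat sample sizes as real numbers. Experimental arm $i=1,\dots,K$ is open during its *window* $I_i=[b_i,e_i)$, of length $|I_i|>0$. The control, arm 0, is always open. We call the family of windows a *calendar*. It is *ordered* if no arm both enters strictly later and leaves strictly earlier than another.

A design consists of prespecified step functions $p_0(t),\dots,p_K(t)\ge0$ that sum to one, with $p_i=0$ outside $I_i$. A period is a maximal interval on which these proportions and the set of open arms are constant. The sample size of arm $i$ and its number of concurrent controls are
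$$n_i=\int_{I_i}p_i\,dt,\qquad m_i=\int_{I_i}p_0\,dt .$$
Responses are independent with variance 1 and mean $f(t)+\theta_i$. Here $\theta_0=0$, and $f$ is unknown and constant within periods.

We consider the two analyses of [4]. With concurrent controls (C), the period-wise differences are weighted by their inverse variances. The resulting variance is
$$V_i^C=\Big(\int_{I_i}\frac{p_ip_0}{p_i+p_0}\,dt\Big)^{-1},$$
where $0/0=0$. With non-concurrent controls (N), $V_i^N$ is the variance of the best linear unbiased estimator of $\theta_i$ from all patients recruited before $e_i$. It is infinite if no such estimator exists. Clearly $V_i^N\le V_i^C$ and $V_i^C\ge1/m_i$. Subdividing periods changes neither variance, because the information on the treatment effects is additive over time.

A design has *at most $c$ changes per arm* if $p_0>0$ throughout and each ratio $p_i/p_0$ has at most $c$ jumps inside $I_i$. Entry and exit are not counted, and the value zero is allowed. For $c=0$ we obtain the *fixed-ratio designs*, given by constants $w_i$:
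$$u(t)=1+\sum_jw_j1_{I_j}(t),\qquad p_0=\frac1u,\qquad n_i=w_im_i,\qquad V_i^C=\frac1{n_i}+\frac1{m_i}.\tag{1}$$
The $w_i$ may differ between arms and may depend on the whole calendar.

The unadjusted difference between arm $i$ and its concurrent controls has bias $\int_{I_i}f\,(p_i/n_i-p_0/m_i)\,dt$. Hence the fixed-ratio designs are exactly those in which all these differences are unbiased for every $f$.

For $A\in\{C,N\}$, let $v^A$ be the infimum of $\max_iV_i^A$ over all designs. Let $v_c^A$ be the infimum over designs with at most $c$ changes per arm. We study
$$\Gamma_c^A(k)=\sup\ v_c^A/v^A ,$$
where the supremum is over all calendars with at most $k$ experimental arms open at any time. Stretching a calendar by a factor divides all variances by that factor. So $v_c^A/v^A$ is also a ratio of total sample sizes, with entry and exit times fixed as fractions of the trial.

**Lemma 1.** *Every design satisfies the following.*

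*(a) $V_i^N\ge1/n_i+1/m_i^*$, where $m_i^*$ is the number of controls recruited before $e_i$.*

*(b) If the windows of $\nu\ge1$ arms lie in an interval $J$, then one of these arms has $V_i^N\ge(1+\sqrt\nu)^2/|J|$. In particular, $V_i^N\ge4/|I_i|$ for all $i$.*

*Proof.* The coefficients of a linear unbiased estimator of $\theta_i$ sum to 1 over arm $i$, to 0 over each other experimental arm, and to 0 over each period. They therefore sum to $-1$ over the controls, and (a) follows from the Cauchy–Schwarz inequality.

For (b), shrink $J$ to the smallest interval containing the $\nu$ windows, which is a union of periods. Let $m$ be the number of patients in $J$ who belong to none of the $\nu$ arms. For each of the $\nu$ estimators, the coefficients sum to $-1$ over these $m$ patients. The smallest of the $\nu$ arms thus has
$$V_i^N\ge\frac{\nu}{|J|-m}+\frac1m\ge\frac{(1+\sqrt\nu)^2}{|J|}.\qquad\square$$

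Call a calendar *normalised* if some design has $V_i^N\le1$ for all $i$. By scaling, an upper bound for $v_c^A$ over normalised calendars is an upper bound for $\Gamma_c^A(k)$. Such a design has $n_i\ge1$, so the functions $\varphi_i=p_i/n_i$ satisfy
$$\varphi_i\ge0,\qquad\varphi_i=0\text{ outside }I_i,\qquad\int\varphi_i=1,\qquad\sum_i\varphi_i\le1.\tag{2}$$
Property (2) passes to subfamilies. It implies that an interval $J$ contains at most $|J|$ windows.

For the lower bounds we use the following fact, valid for $\varepsilon>0$, $S\ge1$ and $D\ge3$:
$$\varepsilon S\le\log(D/\varepsilon)\quad\Longrightarrow\quad1/\varepsilon\ge S/\log(DS).\tag{3}$$
Indeed, either $1/\varepsilon\ge S$, or $\log(D/\varepsilon)<\log(DS)$.

## 3 Trials using concurrent controls

We distinguish three cases.

- **Case 1: Fixed ratios.** Each arm keeps one ratio to control from entry to exit.
- **Case 2: One change per arm.** This includes letting each arm either start late or stop early.
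- **Case 3: Two changes per arm.** This includes letting each arm do both.

### 3.1 Case 1: Fixed ratios

**Theorem 1.** *As $k\to\infty$, $\Gamma_0^C(k)=(2+o(1))\ell_k$.*

We first give a calendar with loss at least $(1-o(1))\ell_k$ under both analyses. We then modify it to double this bound under concurrent controls, and finally construct a matching design.

**A calendar with common entry.** Let $x_0=0$ and $x_h=\sum_{j=1}^h(j+1)^2$. For $h=1,\dots,H$, group $h$ consists of $h^2$ arms with window $[0,x_h)$. Choose the largest $H$ for which there are at most $k$ arms, so that $3\log H=\log k+O(1)$.

An unrestricted design can devote $[x_{h-1},x_h)$ to group $h$, with $h+1$ controls and $(h+1)/h$ patients per arm. Every variance is then 1, so $v^N\le v^C\le1$.

Now take a fixed-ratio design with $\max_iV_i^N=1/\varepsilon$. Let $U_h$ be 1 plus the sum of the ratios of all arms in groups $h,\dots,H$, with $U_h=1$ for $h>H$. Every arm has $n_i\ge\varepsilon$ by Lemma 1(a), and $u\ge U_h$ on $[0,x_h)$. Summing over group $h$ gives
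$$h^2\varepsilon\le(U_h-U_{h+1})\,x_h/U_h .$$
Therefore
$$\log U_1\ge\sum_{h=1}^H\Big(1-\frac{U_{h+1}}{U_h}\Big)\ge\varepsilon S,\qquad S=\sum_{h=1}^H\frac{h^2}{x_h}=\log k+O(1).$$
When the arm of group 1 leaves, the trial has recruited $4/U_1$ controls. Lemma 1(a) requires $4/U_1\ge\varepsilon$, so $\varepsilon S\le\log(4/\varepsilon)$. By (3),
$$v_0^C\ge v_0^N\ge S/\log(4S)=(1-o(1))\ell_k.\tag{4}$$
The mechanism is that each group must raise its ratios to compete with the longer-running groups. These increases compound and crowd out the control.

**A calendar with twice the lower bound.** Fix $\lambda\in(0,6)$ and an integer $R\ge2$ with $6/(1+R^{-3})>\lambda$. Put $y_h=x_{\lceil h/R\rceil}$. Group $h$ now has $h^2$ arms with window $[-y_h,x_h)$ and $h^2$ arms with window $[-x_h,y_h)$. Again take $H$ maximal with at most $k$ arms, so that $3\log H=\log k+O(1)$. Using $[x_{h-1},x_h)$ and its mirror image as above shows that $v^C\le1$.

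Take a fixed-ratio design with $\max_iV_i^C=1/\varepsilon$, and define $U_h$ as before. The windows of group $h$ lie in $[-x_h,x_h)$. This interval is contained in every window of every group $h'\ge Rh$, so $u\ge U_{Rh}$ on it. Since $x_h+y_h\sim(1+R^{-3})h^3/3$, there is $h_0=h_0(\lambda,R)$ such that
$$U_h-U_{h+1}\ge\frac{2h^2\varepsilon}{x_h+y_h}\,U_{Rh}\ge\frac{\lambda\varepsilon}h\,U_{Rh}\qquad(h_0\le h\le H).$$

Put $\beta=\lambda\varepsilon R^{-\lambda\varepsilon}$. Then $\beta\le\lambda\varepsilon$, and hence $\lambda\varepsilon R^{-\beta}\ge\beta$. We claim that $U_h\ge(H/h)^\beta$ for all $h\ge h_0$. This is clear for $h\ge H$. For smaller $h$, downward induction and $(1+1/h)^{-\beta}\ge1-\beta/h$ give
$$U_h\ge\Big(\frac Hh\Big)^\beta\Big(1-\frac\beta h+\frac{\lambda\varepsilon R^{-\beta}}h\Big)\ge\Big(\frac Hh\Big)^\beta .$$

Group 1 has the window $[-4,4)$, on which all arms are open. Thus $8/U_1\ge\varepsilon$, and $\varepsilon\le2$ by Lemma 1(b). Since $U_1\ge U_{h_0}$,
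$$\lambda\varepsilon R^{-\lambda\varepsilon}\log(H/h_0)\le\log(8/\varepsilon).$$
As $R^{-\lambda\varepsilon}\ge R^{-12}$, this forces $\varepsilon\to0$ when $k\to\infty$, uniformly over designs. Hence $R^{-\lambda\varepsilon}\to1$, and (3) yields $1/\varepsilon\ge(\lambda/3-o(1))\ell_k$. Letting $\lambda\uparrow6$ proves the lower bound of Theorem 1.

**A matching design.** For a family of windows, define the overlap matrix
$$G_{ij}=\frac{|I_i\cap I_j|}{|I_i|\,|I_j|}.$$
The next lemma is proved in the Supplementary Material. Its two exponents of $L$ give the constants 2 and 1 in Table 1.

**Lemma 2.** *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider a finite family of windows that satisfies (2) and has all lengths at most $L$. Then $\sum_{n\ge0}\varepsilon^nG^n$ converges, and its row sums $Z_i$ satisfy:*

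*(a) $Z_i\le8\delta^{-2}L^{2\varepsilon/(1-\delta)}$ for every $i$;*

*(b) $Z_i\le8\delta^{-2}(2s/\varepsilon)^{\delta/6}L^{\varepsilon/(1-\delta)}$ if $s\ge1$, $I_i\subset[-s,s)$ and no window of the family contains $[-s,s)$.*

Take a normalised calendar with at most $k$ arms open at once. Fix $\delta\in(0,1)$, let $k$ be large, and let $0<\varepsilon\le(1-\delta)^2/\ell_k$. All estimates below are uniform over calendars. Put
$$s=(\log k)^2,\qquad L=ks,\qquad\text{so that}\quad L^{1/\ell_k}=(1+o(1))\log k .$$

Call an arm *short* if $|I_i|\le L$ and *long* otherwise. Let $G$ be the overlap matrix of the short arms, and put $a_i=2Z_i$, so that $a=2\cdot\mathbf 1+\varepsilon Ga$. The design is
$$w_i=\frac{\varepsilon a_i}{|I_i|}\ \text{ for short arms},\qquad w_i=\frac1k\ \text{ for long arms}.\tag{5}$$

The long arms add at most 1 to $u$. The average of $u$ over a short window $I_i$ is therefore at most $2+\varepsilon(Ga)_i=a_i$. By Jensen's inequality and $|I_i|\ge1$, every short arm satisfies
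$$m_i\ge\frac{|I_i|}{a_i}\ge\frac1{a_i},\qquad n_i\ge\varepsilon,\qquad V_i^C\le\frac1\varepsilon+a_i.\tag{6}$$

We also need a pointwise bound on $u$. Among the windows containing a given $t$, let the $\nu$-th shortest have length $z$. Then $[t-z,t+z]$ contains $\nu$ windows, so $z\ge\nu/2$. Hence $\sum_{j:\,t\in I_j}1/|I_j|\le2(1+\log k)$. For large $k$, Lemma 2(a) gives
$$u(t)\le2+2\varepsilon(1+\log k)\max_ja_j=O\big((\log k)^{2-2\delta}\log\log k\big)\le s.\tag{7}$$
A long arm therefore has $m_i\ge L/s=k$ and $V_i^C=(k+1)/m_i\le2$.

Now choose $\varepsilon=(1-\delta)^2/(2\ell_k)$. Lemma 2(a) gives $a_i=O((\log k)^{1-\delta})=o(\ell_k)$. By (6),
$$\max_iV_i^C\le\big(2(1-\delta)^{-2}+o(1)\big)\ell_k .$$
Letting $\delta\downarrow0$ completes the proof of Theorem 1. $\square$

### 3.2 Case 2: One change per arm

In the calendar with common entry, the crowding at the start could be avoided by delaying the longer-running arms. The next result shows that no such remedy works for all calendars.

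**Theorem 2.** *There is an absolute constant $c_0>0$ such that $c_0\ell_k\le\Gamma_1^C(k)\le(2+o(1))\ell_k$ for large $k$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, we use the intervals of the Cantor construction. The interval of level $H$ is $[0,12\cdot3^H)$. The left and right thirds of an interval of level $h\ge1$ are intervals of level $h-1$. Each interval of level $h$ is the window of $3^h$ arms. Fewer than $3^{H+1}$ arms are open at once, so we may take $H=\lfloor\log_3k\rfloor-1$.

The middle thirds of all these intervals are disjoint. A middle third at level $h$ has room for $3^h$ consecutive 1:1 trials of size 4. Thus $v^C\le1$.

Take a design with at most one change per arm and $\max_iV_i^C=1/\varepsilon$. Lemma 1(b) gives $\varepsilon\le3$. Each arm $j$ recruits at least $\varepsilon/2$ patients during an initial or final segment of its window on which its ratio is a constant $w_j$. Fix such a segment and let $z_j$ be its length. For an interval $Q$ of the construction, put
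$$U(Q)=\inf_{t\in Q}\Big(1+\sum_{j:\,I_j\supsetneq Q}\frac{p_j(t)}{p_0(t)}\Big).$$
Then $p_0\le1/U(Q)$ on $Q$. Hence every arm with window $Q$ has $w_j\ge\varepsilon U(Q)/(2z_j)$.

Suppose that $Q$ has level $h$ with $3^h\ge96/\varepsilon$. By symmetry, assume that at least half of its $3^h$ arms use an initial segment. At most $24/\varepsilon\le3^h/4$ of these have $z_j\le12$, because such arms recruit from the same 12 patients. At least $3^h/4$ remain. For some $d\in\{1,\dots,h\}$, at least $2^{-d}3^h/4$ of them therefore satisfy
$$12\cdot3^{h-d}<z_j\le12\cdot3^{h-d+1}.$$
Each of these arms has $w_j\ge\varepsilon U(Q)3^{d-h}/72$. Its segment covers the leftmost interval $Q'\subset Q$ of level $h-d$. Consequently,
$$U(Q')\ge U(Q)\Big(1+\frac\varepsilon{288}\Big(\frac32\Big)^d\Big)\ge U(Q)\Big(\frac32\Big)^{\varepsilon d/288},$$
where we used $1+\alpha z\ge z^\alpha$ for $0\le\alpha\le1$ and $z>0$.

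Starting at level $H$, repeat this step until reaching an interval $Q$ of level $h$ with $3^h<96/\varepsilon$. Then $U(Q)\ge(3/2)^{\varepsilon(H-h)/288}$. An arm with window $Q$ has $\varepsilon\le m_j\le12\cdot3^h/U(Q)$, so $U(Q)\le1152/\varepsilon^2$. Together with $\varepsilon h\le3\log_3(96/\varepsilon)$, these bounds give
$$\varepsilon H\le C_1\log(96/\varepsilon)$$
for an absolute constant $C_1$. Applying (3) with $S=H/C_1$ finishes the proof. $\square$

### 3.3 Case 3: Two changes per arm

**Theorem 3.** *For every $k$ and both analyses, $\Gamma_2^A(k)\le(3+2\sqrt2)/2<3$.*

*Proof.* Take a normalised calendar and divide time into cells $[2z,2z+2)$, $z\in\mathbb Z$. Each window has length at least 4 by Lemma 1(b), so it contains a non-empty run of consecutive cells.

Suppose that the runs of $\nu\ge1$ arms lie in a block of $n$ consecutive cells. Their windows then lie in an interval of length $2n+4$, so $(1+\sqrt\nu)^2\le2n+4$. This implies $\nu\le2n$, since $\nu\ge2n+1$ would give $(1+\sqrt\nu)^2\ge2n+2+2\sqrt3$.

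For any set of arms, the union of their runs splits into maximal blocks, and each run lies in one block. The set therefore has at most twice as many arms as the union has cells. By Hall's marriage theorem, each arm can be assigned a cell in its window, with at most two arms per cell.

Let each arm recruit only in its cell, using 1:1 allocation if it is alone and $1:1:\sqrt2$ allocation otherwise. Allocate all other patients to control. Each ratio changes at most twice, and $V_i^N\le V_i^C\le(1+\sqrt2)^2/2$. $\square$

## 4 Trials using non-concurrent controls

Arms that entered well before arm $i$ take patients away from its concurrent control group. They have, however, already been compared with the control, so they can stand in for it. We show that this halves the worst-case loss asymptotically, and that no further reduction is possible.

**Theorem 4.** *As $k\to\infty$, $\Gamma_0^N(k)=(1+o(1))\ell_k$. If the supremum is restricted to ordered calendars, the loss is $(1+o(1))\ell_k$ under both analyses.*

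*Proof.* The calendar with common entry is ordered, so (4) gives all the lower bounds.

For the upper bounds, take a normalised calendar and use design (5) with $\varepsilon=(1-\delta)^2/\ell_k$. Long arms have variance at most 2. By (6) and (7), short arms with $|I_i|\ge s$ have $V_i^C\le1/\varepsilon+1$. It remains to treat an arm $i$ with $|I_i|<s$. Shift time so that $e_i=0$.

Let $\mathcal B$ be the set of short arms whose windows contain $[-s,s)$, and put $B=1+\sum_{j\in\mathcal B}w_j$. Let $\mathcal F$ be the set of the other short arms, which includes $i$. Write $G_{\mathcal F}$ for its overlap matrix and $a_{\mathcal F}$ for the restriction of $a$ to it. An arm $j\in\mathcal B$ contributes at most $w_j$ to each coordinate of $\varepsilon Ga$. Hence, coordinatewise,
$$a_{\mathcal F}\le2B\cdot\mathbf 1+\varepsilon G_{\mathcal F}\,a_{\mathcal F}.$$
Iterate this inequality and apply Lemma 2(b) to $\mathcal F$. Since $s/\varepsilon=O((\log k)^3)$, we obtain
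$$\frac{a_i}B\le16\delta^{-2}\Big(\frac{2s}\varepsilon\Big)^{\delta/6}L^{(1-\delta)/\ell_k}=O\big((\log k)^{1-\delta/2}\big)=o(\ell_k).\tag{8}$$

If $\mathcal B$ is empty, then $B=1$, and (6) and (8) give $V_i^C\le1/\varepsilon+o(\ell_k)$. This is always the case in an ordered calendar, because an arm in $\mathcal B$ would enter strictly before arm $i$ and leave strictly after it.

If $\mathcal B$ is not empty, the trial was recruiting throughout $J=[-s,0)\supset I_i$. Pool the control and the arms of $\mathcal B$ into a reference group. For $E=I_i$ or $E=J$, let $\bar y_{\rm ref}(E)$ and $\bar y_0(E)$ be the mean responses of the reference group and of the control during $E$. Let $\bar y_i$ be the mean response in arm $i$, and consider
$$\tilde\theta_i=\bar y_i-\bar y_{\rm ref}(I_i)+\bar y_{\rm ref}(J)-\bar y_0(J).$$

This estimator uses only patients recruited before $e_i$. Write $\bar f(E)$ for the average of $f$ over $E$ with weight $1/u$. Because the ratios are fixed, the four means have expectations
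$$\bar f(I_i)+\theta_i,\qquad\bar f(I_i)+\bar\theta,\qquad\bar f(J)+\bar\theta,\qquad\bar f(J),$$
where $\bar\theta=\sum_{j\in\mathcal B}w_j\theta_j/B$. So $\tilde\theta_i$ is unbiased.

The first mean is independent of the others and has variance at most $1/\varepsilon$. The second has variance $1/(Bm_i)\le a_i/B$. By (7), $J$ contains at least one control, so each of the last two has variance at most 1. The variance of a sum of three terms is at most three times the sum of their variances. Therefore
$$V_i^N\le\operatorname{Var}(\tilde\theta_i)\le\frac1\varepsilon+3\Big(\frac{a_i}B+2\Big)=\big((1-\delta)^{-2}+o(1)\big)\ell_k .$$
Letting $\delta\downarrow0$ completes the proof. $\square$

## 5 Unequal precision targets

If the arms are powered for different effect sizes, the criterion becomes $\max_id_iV_i$ with given targets $d_i>0$. The worst-case loss is then linear in $k$ and can be found exactly.

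**Theorem 5.** *Fix $k\ge1$ and either analysis. Consider the ratio of the fixed-ratio optimum of $\max_id_iV_i$ to its unrestricted optimum. The supremum of this ratio, over all positive targets and all calendars with at most $k$ arms open at once, is $(1+\sqrt k)^2/4$.*

*Proof.* Write $g_k=(1+\sqrt k)^2/4$. The choice $w_i=1/\sqrt k$ gives $u\le1+\sqrt k$, and hence $V_i^C\le4g_k/|I_i|$. Every design has $V_i^N\ge4/|I_i|$. This proves the upper bound.

For the lower bound, let $0<\eta\le1/(8g_k)$ and $R=1+1/\eta$. Take the windows $I_j=[R^{j-k},R^j)$ for $j=1,\dots,K$, with $K$ large. At most $k$ of them overlap. Put $P_j=[R^{j-1},R^j)$ and $d_j=|P_j|/4$. Running a 1:1 trial of arm $j$ on $P_j$ gives criterion value 1.

Suppose that a fixed-ratio design has criterion value $g\le g_k$. For $j\le K-k+1$, the function $u$ equals $u_j=1+w_j+\dots+w_{j+k-1}$ on $P_j$. At most $\eta|P_j|$ patients are recruited before $P_j$. Lemma 1(a) therefore gives
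$$4g\ge\frac1{\alpha_j}+\frac1{\beta_j},\qquad\text{where }\ \alpha_j=\frac{w_j}{u_j}+\eta,\quad\beta_j=\frac1{u_j}+\eta.\tag{9}$$
In particular, $1/u_1\ge1/(4g)-\eta\ge1/(8g_k)$, so $w_1\le8g_k$.

If $K$ is large enough in terms of $k$ and $\eta$, some $j\le K-k+1$ satisfies $w_l\ge w_j-\eta$ for all $j<l<j+k$. Otherwise, starting at $j=1$, we could repeatedly advance by fewer than $k$ indices while lowering the ratio by more than $\eta$, and would reach a negative ratio.

For this $j$ we have $1+kw_j\le u_j+k\eta$, so $k\alpha_j+\beta_j\le1+(2k+1)\eta$. By (9) and the Cauchy–Schwarz inequality,
$$4g\ge\frac{(1+\sqrt k)^2}{k\alpha_j+\beta_j}\ge\frac{4g_k}{1+(2k+1)\eta}.$$
Letting $\eta\downarrow0$ proves the lower bound. $\square$

## 6 Example

For a given calendar, the best fixed-ratio design with concurrent controls can be found by a monotone iteration, as in the power control method of Yates [16]. By (1), all variances are at most $v$ exactly when
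$$v\,m_i(w)>1\quad\text{and}\quad w_i\ge\Phi_i(w):=\frac1{v\,m_i(w)-1}\qquad\text{for all }i .$$
The map $\Phi$ is continuous and non-decreasing where its denominators are positive. Its iterates from $w=0$ therefore increase and stay below every feasible vector. If they remain defined and bounded, their limit is feasible. Otherwise no fixed-ratio design attains $v$.

Consider the calendar with common entry and $H=3$. It has one arm with window $[0,4)$, four with $[0,13)$ and nine with $[0,29)$. By Section 3.1 and Lemma 1(b), $v^C=1$.

For $v=1.4$, the first six iterates give, to three decimals,
$$U_2=1.460,\ \ 1.673,\ \ 1.777,\ \ 1.831,\ \ 1.863,\ \ 1.882 .$$
A feasible design would thus have $U_2>1.88$. Its first arm would have variance
$$\frac{(1+1/w_1)(U_2+w_1)}4\ge\frac{(1+\sqrt{U_2})^2}4>1.405,$$
which contradicts feasibility. On the other hand, the ratios $5/4$, $2/15$ and $1/24$ for the three groups give variances $1.421$, $1.421$ and $1.419$. The loss therefore lies between 1.40 and 1.43.

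To express this in patients, take the standardised effect 0.72 from the case study of [4], with 80% power for each arm at the one-sided 2.5% level. Ignoring rounding, the optimal design needs about 440 patients. With the same entry and exit fractions, every fixed-ratio design needs more than 610.

## 7 Discussion

We determined how large the gain from changing allocation ratios, found in [4] for two arms, can become. No constant bounds it, even if the fixed ratios are chosen separately for each arm with full knowledge of the calendar. With equal precision targets, however, it grows only like $\log k/\log\log k$ in the number of simultaneously open arms, however long the platform runs.

The lower bound (4) uses only the number of patients in each arm and the number of controls available at the first exit. It therefore also holds for linear unbiased estimators that assume there is no time trend. In that calendar the loss comes from the allocation itself.

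Our results concern the worst case, and many calendars will show a small loss. The asymptotic formulas should not be used as approximations for small $k$, where the iteration of Section 6 is more informative. The extremal calendars of Theorem 5 need very unequal targets. The design of Theorem 3 requires that an arm may be held at ratio zero for most of its window.

Several questions remain open. We have not determined the leading constant for one change, the best constant for two changes, or the order of the loss for one change with non-concurrent controls. Nor do we know whether the loss from fixed ratios stays bounded if all analyses are deferred to the end of the platform.

## Supplementary Material: Proof of Lemma 2

Throughout, $q'=q/(q-1)$, and $\|\cdot\|_q$ denotes the $q$-norm of a vector or function, or the corresponding operator norm.

### A.1 The norm of the overlap matrix

Let $M\psi(t)$ be the supremum of the averages of $|\psi|$ over intervals containing $t$. Grafakos and Montgomery-Smith [14] proved that, for $1<r<\infty$, the norm $c_r$ of $M$ on $L^r(\mathbb R)$ is the positive root of
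$$(r-1)x^r-rx^{r-1}-1=0.$$
Since $c_r\ge1$, we have $(r-1)c_r=r+c_r^{1-r}\le r+1$.

Let $(T\psi)_i$ be the average of $\psi$ over $I_i$. By (2),
$$\sum_i|(T\psi)_i|^r\le\sum_i\int\varphi_i\,(M\psi)^r\le c_r^r\,\|\psi\|_r^r .$$
The adjoint is $T^*\xi=\sum_j\xi_j1_{I_j}/|I_j|$, and $G=TT^*$. By duality, for $q\ge2$,
$$\|G\|_q\le c_qc_{q'}\le\frac{(q+1)(2q-1)}{q-1}\le2q+5.\tag{10}$$

### A.2 Proof of part (a)

Fix $i$ and $n$. If $(G^n)_{ij}>0$, then $I_j$ can be reached from $I_i$ in $n$ steps between intersecting windows. All such windows lie in one interval of length $(2n+1)L$, so there are at most $(2n+1)L$ of them. Let $\chi_n$ be their indicator vector. Then
$$(G^n\mathbf 1)_i=(G^n\chi_n)_i\le\|G\|_q^n\,\big((2n+1)L\big)^{1/q}.$$

Take $q=(1-\delta)/(2\varepsilon)$. For small $\varepsilon$ we have $q\ge2$, and (10) gives $\varepsilon\|G\|_q\le1-\delta+5\varepsilon\le1-\delta/2$. The series therefore converges, and (a) follows from
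$$\sum_{n\ge0}(2n+1)(1-\delta/2)^n\le8\delta^{-2}.\tag{11}$$

### A.3 Proof of part (b)

Call $I_j$ a *right* window if $b_j>-s$, and a *left* window otherwise. A left window has $e_j<s$, because it does not contain $[-s,s)$. Put
$$\rho_j=s+\max(|b_j|,|e_j|).$$
The windows of one type with $\rho_j\le x$ lie in an interval of length $x$, so there are at most $x$ of them. Let $\nu_j$ be the rank of $\rho_j$ within its type, with ties broken arbitrarily. Then
$$\rho_j\ge\max(\nu_j,s).\tag{12}$$

Set
$$q=\frac6\delta,\qquad\Lambda=\frac2\delta,\qquad\kappa=\frac1{1-\delta/2},\qquad\gamma=\frac\varepsilon{1-\delta},\qquad\tau=\frac1q-\gamma,$$
with $\varepsilon$ small enough that $\tau>0$. We bound the norm of the matrix $\widetilde G_{jl}=(\rho_l/\rho_j)^\tau G_{jl}$.

If $I_j$ and $I_l$ intersect and $\rho_l>\Lambda\rho_j$, then $I_l$ contains a point of modulus at most $\rho_j-s$ and has an endpoint of modulus $\rho_l-s$. Hence
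$$|I_l|\ge\rho_l-\rho_j\ge\rho_l/\kappa.\tag{13}$$
We split the non-zero entries of $\widetilde G$ into three classes.

*(i) Entries with $\Lambda^{-1}\le\rho_l/\rho_j\le\Lambda$.* These are at most $\Lambda G_{jl}$. By (10), they form a matrix of norm at most $\Lambda(2q+5)$.

*(ii) The remaining entries between windows of the same type.* By (12), (13) and the symmetry of $G$,
$$\widetilde G_{jl}\le\kappa\,\nu_j^{-\tau}\nu_l^{\tau-1}\quad\text{if }\nu_l>\nu_j,\qquad\qquad\widetilde G_{jl}\le\kappa/\nu_j\quad\text{if }\nu_l<\nu_j .$$
The second kernel has norm at most $\kappa q'\le4$. This is Hardy's inequality, which states that taking running means has norm at most $q'$ [17, Theorem 326].

For the first kernel, consider the operator
$$\psi\longmapsto x^{-\tau}\int_x^\infty y^{\tau-1}\psi(y)\,dy=\int_1^\infty z^{\tau-1}\psi(xz)\,dz .$$
By Minkowski's inequality, its norm on $L^q(0,\infty)$ is at most $\int_1^\infty z^{\tau-1-1/q}\,dz=1/\gamma$. Apply it to $\psi(y)=\xi_{\lceil y\rceil}$ with $\xi\ge0$. For each positive integer $\mu$, the result on $(\mu-1,\mu]$ is at least $\mu^{-\tau}\sum_{\nu>\mu}\nu^{\tau-1}\xi_\nu$. So the first kernel has norm at most $\kappa/\gamma$.

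The two types form separate diagonal blocks. This class therefore has norm at most $\kappa/\gamma+4$.

*(iii) The remaining entries between windows of opposite types.* Here $I_j\cap I_l\subset[-s,s]$, so $|I_j|\ge\rho_j-2s$. Treating $\rho_j\le4s$ and $\rho_j>4s$ separately gives
$$\frac{|I_j\cap I_l|}{|I_j|}\le\frac{4s}{\rho_j}.$$
If $\rho_l>\Lambda\rho_j$, then (13) and $\kappa\le2$ yield $G_{jl}\le8s/(\rho_j\rho_l)$. By symmetry, the same holds if $\rho_j>\Lambda\rho_l$. This class is thus dominated by a matrix of rank one, with norm
$$8s\,\|\rho^{-1-\tau}\|_q\,\|\rho^{\tau-1}\|_{q'} .$$
For $\alpha>0$, (12) gives
$$\sum_j\rho_j^{-1-\alpha}\le2\int_0^\infty\max(x,s)^{-1-\alpha}\,dx=2(1+1/\alpha)\,s^{-\alpha}.$$
Taking $\alpha=q(1-\gamma)\ge1$ bounds the first norm by $4^{1/q}s^{\gamma-1}$. Taking $\alpha=\gamma q'\le1$ bounds the second by $(4/\gamma)^{1/q'}s^{-\gamma}$. So this class has norm at most $32\gamma^{-1/q'}$.

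Adding the three bounds gives
$$\varepsilon\|\widetilde G\|_q\le\frac{1-\delta}{1-\delta/2}+\varepsilon\Big(\Lambda(2q+5)+4+32\gamma^{-1/q'}\Big).$$
The first term is strictly below $1-\delta/2$. The second depends only on $\delta$ and $\varepsilon$, and tends to zero with $\varepsilon$. Hence $\varepsilon\|\widetilde G\|_q\le1-\delta/2$ for $\varepsilon\le\varepsilon_0(\delta)$.

Finally, let $\zeta_n$ be the vector with entries $\rho_j^{-\tau}(\chi_n)_j$. By (12),
$$\|\zeta_n\|_q^q\le2\sum_{1\le\nu\le(2n+1)L}\nu^{\gamma q-1}\le\gamma^{-1}\big((2n+1)L\big)^{\gamma q}.$$
Since $\rho_i\le2s$,
$$(G^n\mathbf 1)_i=\rho_i^\tau\,(\widetilde G^n\zeta_n)_i\le(2s/\gamma)^{1/q}\,\|\widetilde G\|_q^n\,(2n+1)L^\gamma .$$
Multiply by $\varepsilon^n$ and sum using (11). As $\gamma\ge\varepsilon$, this proves (b). $\square$
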